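# The Limits of Aliasing: How Many Fair Bits Can Group Tests Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Möbius Transform (SMT) of Kang et al. separates interactions by hashing them with a group testing matrix. It needs the test outcomes to behave like independent fair bits. We ask how many such bits *any* matrix can produce from a random set of $t=n^{\alpha}$ out of $n$ inputs. For $\alpha<1/2$ the answer is

$$t\cdot\min\Big\{\log_2\frac nt,\ \frac1{\ln 2}\log_2\frac n{t^2}\Big\}\ \pm\ O(t\log\log n).$$

Below this threshold, a new random design has vanishing total variation distance from uniform. Above it, the distance tends to $1$ for every matrix. Hence almost all the entropy can be extracted exactly when $\alpha\le\frac{1-\ln2}{2-\ln2}\approx0.235$, well short of the exponent $0.409$ of optimal group testing. For $\alpha>1/2$, at most $(1+o(1))t/\ln2$ bits can be extracted. As a consequence, we determine the largest sparsity exponent at which SMT can work with $O(K)$ aliasing sets for $K$ interactions. Below it, we obtain exact non-adaptive recovery from $O(Kt\log n)$ samples.

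## 1 Introduction

A set function $f$ on $n$ inputs has a unique expansion $f(\mathbf m)=\sum_{k\subseteq\mathbf m}F(k)$, where $F$ is its Möbius transform. When only $K$ coefficients are non-zero, SMT [1] finds them by subsampling $f$ at $2^b$ points. This folds the coefficients into $2^b$ *aliasing sets*, and a coefficient that is alone in its set can be read off. To be efficient, the method must produce many such *singletons* with $2^b=O(K)$.

The aliasing set of $k$ is labelled by the outcomes of $b$ group tests with defective set $k$. Kang et al. argue that this label is uniform for random interactions of order $t=n^\alpha$ when $\alpha<0.409$, because optimal group testing then learns one bit per test [1, Lemma 3.1 and Appendix C]. Their argument gives entropy $b-o(b)$ and controls any fixed number of tests. Singletons, however, depend on all $b$ tests together. For how large a $b$ can the whole label be uniform?

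**Defining the Problem** Let $\mathbf H\in\{0,1\}^{b\times n}$ have columns $h_1,\dots,h_n\subseteq[b]$. The Boolean product $\mathbf Hk=\bigcup_{j\in k}h_j$ is the set of positive tests. Let $P_{\mathbf H}$ be its law when $k$ is a uniformly random $t$-subset of $[n]$, and let $\mathcal U$ be uniform on $\{0,1\}^b$. We study

$$\operatorname{dist}(\mathbf H)=d_{\rm TV}(P_{\mathbf H},\mathcal U).$$

### 1.1 Related Works and Applications

**Group Testing** Identifying $k$ non-adaptively takes $(1+o(1))\,t\max\{\log_2(n/t),\ \log_2(t)/\ln 2\}$ tests [4]; see [3] for a survey. The two terms meet at $\alpha\approx0.409$. That problem asks when $k\mapsto\mathbf Hk$ can be almost injective. Ours is the dual problem of when it can cover its range evenly.

**Detection** The closest work concerns one particular design. Truong, Aldridge and Scarlett [6] asked when the outcomes of an i.i.d. Bernoulli matrix can be distinguished from coin flips. Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik [7] found the threshold, which is $(1+o(1))\,t\log_2(n/t^2)$ for $0.22\le\alpha<1/2$. They also treat a constant-column design, against a different null model. To our knowledge, the optimum over designs has not been studied.

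**Möbius Transform** The low-degree recovery theorem of [1] assumes $K=\operatorname{poly}(n)$. This is far below our threshold, so that theorem is not contradicted. Erginbas et al. [2] handle arbitrary supports with $O(Kt\log(n/t))$ samples, but adaptively.

### 1.2 Main Contributions

- We find the largest number of nearly uniform outcomes over **all** matrices, for every $\alpha<1/2$. The converse makes no regularity assumption and shows that the distance tends to $1$.
- We give a design that attains the threshold. For $0.235\le\alpha<1/2$ it extracts $1/\ln2\approx1.44$ times as many bits as the Bernoulli design.
- We show that the threshold is a phase transition for SMT, and we extend non-adaptive recovery from $K=\operatorname{poly}(n)$ up to it.

**Notation** We identify binary vectors with sets and write $\log=\log_2$. Throughout, $t=n^{\alpha+o(1)}$ with $\alpha\in(0,1)$ fixed, and $L=\lceil2\log n\rceil$. Row $i$ of $\mathbf H$ is $S_i\subseteq[n]$. "With high probability" means with probability $1-o(1)$.

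## 2 Understanding Assumptions: Random Interactions

The results on $\operatorname{dist}(\mathbf H)$ need nothing further. The application to SMT uses the following.

**Assumption 2.1** (Random interactions). The support of $F$ is $\{k_1,\dots,k_K\}$, where the $k_a$ are independent uniform $t$-subsets of $[n]$.

**Assumption 2.2** (No cancellation, as in [2]). No non-empty set of non-zero coefficients sums to zero.

**Assumption Limitations** In [1], indices are uniform on $\{k:|k|\le t\}$. Such an index has size exactly $t$ with probability $1-O(t/n)$, so all our results except Theorem 5.3(b) transfer to that model. Assumption 2.2 is used only in Theorem 5.3(b).

## 3 Design Overview

### 3.1 Subsampling and Aliasing

We first note that group tests are the only way to obtain aliasing.

**Lemma 3.1.** *Fix masks $\mathbf m_x$ for $x\subseteq[b]$, and let $U$ be the Möbius transform of $u(x)=f(\mathbf m_x)$. There are sets $\mathcal A(y)$ with $U(y)=\sum_{k\in\mathcal A(y)}F(k)$ for all $f$ if and only if $\mathbf m_x=\{j\notin d:h_j\subseteq x\}$ for some $\mathbf H$ and $d\subseteq[n]$. In that case*

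$$U(y)=\sum_{\mathbf Hk=y,\ k\cap d=\emptyset}F(k).\tag{1}$$

The "if" direction is from [1]. The set $d$ only discards coefficients, so we concentrate on $\mathbf H$.

### 3.2 Leaving Some Inputs Almost Untested

Balanced tests require an average column weight of about

$$\Delta=b\ln2/t.$$

Think of each input as throwing balls into the $b$ rows, as in [5]. The outcomes are exactly uniform if the members of $k$ throw a Poisson number of fresh balls with mean $t\Delta$. This calls for column weights with variance $\Delta$. On the other hand, a heavy column is easy to spot among the outcomes. We meet both demands by obtaining the variance from a few very *light* columns.

**Definition 3.2.** Let $\Gamma=\lfloor\Delta+\frac12\rfloor$ and $\theta=(\Delta-\Gamma+1)/2\in[\frac14,\frac34)$. Independently for each input $j$, draw

$$N_j=\Gamma\cdot\operatorname{Bern}(1-1/\Gamma)+\operatorname{Bin}(2,\theta),$$

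with independent summands. Throw $N_j$ balls uniformly into $[b]$, and let $h_j$ be the set of rows hit.

Thus $\mathbb EN_j=\Delta$ and $\operatorname{Var}N_j=\Delta-2\theta^2$, yet $N_j\le\Delta+3$ always.

**Lemma 3.3** (Collisions). *Let $\Delta=\Omega(\log n)$ and $\Delta\le L$, and draw $\mathbf H$ as above. For each $t$-set $k$ there is an event "$k$ is typical", given by one symmetric condition on the balls of its members, with these properties.*

1. *The set $k$ is typical with high probability, and the law of $\mathbf Hk$ is within $o(1)$ of $\mathcal U$.*
2. *If $|k\cap k'|=\ell$, then $\Pr(\mathbf Hk=\mathbf Hk'\text{ and both are typical})\le2^{-b}g(\ell)$, where, for an absolute constant $A$,*

$$g(\ell)=4(A2^\Delta)^\ell+\mathbb 1\{\ell\ge t/L\}\,(Ae^\Delta)^\ell .$$

Two random $t$-sets share an input with probability about $t^2/n$, so the first term requires $2^\Delta\ll n/t^2$. The second term gives the counting bound. We exploit the lemma by a conditional second moment argument, the method used for the Bernoulli design in [7].

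## 4 Detecting Non-Uniform Outcomes

For a Bernoulli matrix, [6] detects non-uniformity by counting the columns contained in the outcome $y$. For an arbitrary matrix this count need not concentrate, because columns can overlap heavily.

We instead give each row $i$ a score computed from the *other* rows. The score counts the positive rows that overlap heavily with row $i$. It adds the size of a largest disjoint family of the remaining long columns through $i$ that are otherwise contained in $y$. A member of $k$ in row $i$ often raises the score by one, so the score is correlated with $y_i$. Summing over rows makes the correlation visible.

Passing to a disjoint family is an idea of Bollobás [8]. We also use certificates in the style of Talagrand [9], and a leave-one-out cancellation familiar from algorithmic stability [10].

**Proposition 4.1.** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$, and let $w=\max\{2,\lceil\log(nL^{11}/t^2)\rceil\}$. If $b\ge(w-1+\varepsilon)t/\ln2$, then $\min_{\mathbf H}\operatorname{dist}(\mathbf H)\to1$.*

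## 5 Results

**Theorem 5.1** (Threshold for Uniform Aliasing). *Let $\alpha<1/2$ and*

$$b^*=t\min\Big\{\log\frac nt,\ \frac1{\ln2}\log\frac n{t^2}\Big\}.$$

*(a) If $b\le b^*-2t\log\log n$, then $\min_{\mathbf H}\operatorname{dist}(\mathbf H)\to0$.*

*(b) If $b\ge b^*+17t\log\log n$, then $\min_{\mathbf H}\operatorname{dist}(\mathbf H)\to1$.*

The extractable fraction of the entropy $\log\binom nt$ is therefore

$$\delta^*=\min\Big\{1,\ \frac{1-2\alpha}{(1-\alpha)\ln2}\Big\}.$$

| $\alpha$ | $1/4$ | $1/3$ | $2/5$ |
|---|---|---|---|
| Optimal group testing rate [4] | 1 | 1 | 1 |
| Fraction extracted by the Bernoulli design [7] | 0.667 | 0.500 | 0.333 |
| Optimal fraction $\delta^*$ | 0.962 | 0.721 | 0.481 |

At $\alpha=2/5$, an optimal group testing matrix yields asymptotically one bit per row. Nevertheless, any half of its rows can be told apart from fair coins with vanishing error.

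**Theorem 5.2** (High-Order Interactions). *Let $\alpha>1/2$ and fix $\varepsilon>0$.*

*(a) If $b\ge(1+\varepsilon)t/\ln2$, then $\min_{\mathbf H}\operatorname{dist}(\mathbf H)\to1$.*

*(b) If $\alpha<2/3$ and $b\le(1-\varepsilon)t/\ln2$, then disjoint tests achieve $\operatorname{dist}(\mathbf H)\le1-\sqrt{1-b\ln2/t}+o(1)$.*

SMT decodes by *peeling*: it repeatedly removes an index that is the only one left in some aliasing set.

**Theorem 5.3** (Phase Transition for SMT). *Let $\alpha<1/2$, and let $f$ satisfy Assumption 2.1 with $K=\binom nt^{\delta+o(1)}$ for a fixed $\delta\in(0,1)$.*

*(a) If $\delta<\delta^*$ and $2^b=\Theta(K)$, some $\mathbf H$ produces $(e^{-K/2^b}+o(1))K$ singletons in expectation, as an ideal hash would.*

*(b) If $\delta<\delta^*$ and Assumption 2.2 holds, then for every $\varepsilon>0$ a non-adaptive algorithm computes $F$ exactly from $O_\varepsilon(Kt\log n)$ samples, with probability at least $1-\varepsilon$ for large $n$.*

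*(c) If $\delta>\delta^*$, then for any bounded number of matrices, each with $O(K)$ aliasing sets, peeling removes $o(K)$ indices in expectation.*

All proofs are in Appendix A.

## 6 Conclusion

Identifying a random set and hashing it uniformly have different thresholds. Identification reaches the counting bound up to $\alpha\approx0.409$, and uniform hashing only up to $\alpha\approx0.235$. The second threshold is the one that governs aliasing in SMT.

**Limitations** The transition occurs at superpolynomial $K$, so its interest is theoretical. Theorem 5.3 is noiseless, and part (c) limits SMT's aliasing scheme, not every non-adaptive algorithm.

**Future Work** It remains to narrow the $O(t\log\log n)$ window and to find sharp results for $\alpha=1/2$ and $\alpha\ge2/3$.

## A Missing Proofs

### A.1 Proof of Lemma 3.1

For masks of the stated form, $k\subseteq\mathbf m_x$ exactly when $k\cap d=\emptyset$ and $\mathbf Hk\subseteq x$. This gives (1).

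Conversely, take $f(\mathbf m)=\mathbb 1\{j\in\mathbf m\}$. Every $U(y)$ is $0$ or $1$, and $\sum_yU(y)=u([b])\le1$. Either $u\equiv0$, and we put $j$ in $d$, or $u(x)=\mathbb 1\{h_j\subseteq x\}$ for some set $h_j$. ∎

### A.2 Proof of Lemma 3.3

**The number of balls.** Let $W=\sum_{j\in k}N_j$ and $\Lambda=t\Delta=b\ln2$. We claim that

$$d_{\rm TV}(W,\operatorname{Poi}(\Lambda))\to0.\tag{2}$$

Both variables have mean $\Lambda$ and variance $(1+o(1))\Lambda$. Both are asymptotically normal, since $N_j=o(\sqrt\Lambda)$.

For $|x|\le\pi$, the characteristic function of $\operatorname{Bern}(r)$ has modulus at most $\exp(-2r(1-r)x^2/\pi^2)$. So for some constant $c>0$:

- the first summand of $N_j$ gives $|\mathbb Ee^{ixW}|\le e^{-c\Lambda x^2}$ for $|x|\le\pi/\Gamma$;
- the second gives $|\mathbb Ee^{ixW}|\le e^{-ct/\Gamma^2}=o(\Lambda^{-1/2})$ for $\pi/\Gamma\le|x|\le\pi$.

The Poisson characteristic function has modulus at most $e^{-c\Lambda x^2}$ on $[-\pi,\pi]$. By Fourier inversion and dominated convergence, the two mass functions differ uniformly by $o(\Lambda^{-1/2})$. Chebyshev's inequality now gives (2).

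**Typical sets.** Let $R=b^{2/3}$, and let $\mathcal W$ consist of the integers $x$ with $|x-\Lambda|\le R$ and $\Pr(W=x)\le2\Pr(\operatorname{Poi}(\Lambda)=x)$. Call $k$ *typical* if $W\in\mathcal W$ and $|\mathbf Hk|\ge b/2-b/L$.

A $\operatorname{Poi}(\Lambda)$ number of balls occupies an exactly uniform subset of $[b]$. Hence (2) implies part 1. The definition of $\mathcal W$ also gives

$$\bar P(y):=\Pr(\mathbf Hk=y,\ k\text{ typical})\le2^{1-b}.\tag{3}$$

For part 2, let $s\le\ell(\Delta+3)$ be the number of balls thrown by $k\cap k'$.

**Case 1: $s\le b/L$.** Let $q_s(y,T)$ be the probability that $\mathbf Hk=y$ and $k$ is typical, given that there are $s$ shared balls and they occupy $T$. It vanishes unless $T\subseteq y$ and $|y|\ge b/2-b/L$. Among sets $T\subseteq y$, it depends only on $|T|$ and is non-decreasing, so it is largest when $|T|=s$.

For such $y$, the shared balls land in distinct rows of $y$ with probability at least $(\frac12-\frac2L)^s$. By (3),

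$$\Pr(s)\,\big(\tfrac12-\tfrac2L\big)^s\max_Tq_s(y,T)\le2^{1-b}.$$

Given the shared balls, the outcomes for $k$ and $k'$ are independent. Since $\sum_yq_s(y,T)\le1$, this value of $s$ contributes

$$\Pr(s)\,\mathbb E_T\sum_yq_s(y,T)^2\le2^{1-b}\big(\tfrac12-\tfrac2L\big)^{-s}.$$

Summing over $s\le\ell(\Delta+3)$ and using $\Delta\le L$ gives at most $2^{-b}\cdot4(A2^\Delta)^\ell$.

**Case 2: $s>b/L$.** This forces $\ell\ge t/L$. Condition on $s$ and on the numbers $v,v'$ of unshared balls of $k,k'$. By typicality we may assume that $s+v$ and $s+v'$ are within $R$ of $\Lambda$.

Put $\sigma=s-2R$, and consider instead independent Poisson ball counts with means $\sigma,\Lambda-\sigma,\Lambda-\sigma$. We have $s\gg R$, and $\Lambda-\sigma$ exceeds each of $v,v'$ by between $R$ and $3R$. By Stirling's formula, these counts equal $(s,v,v')$ with probability at least $e^{-O(R)}$.

In the Poisson experiment the rows are independent. With $z=e^{-(\Lambda-\sigma)/b}=\frac12e^{\sigma/b}$, the two outcomes differ in a given row with probability $e^{-\sigma/b}\cdot2z(1-z)=1-z$. They therefore agree everywhere with probability $z^b=2^{-b}e^\sigma$.

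It follows that the collision probability given $(s,v,v')$ is at most $2^{-b}e^{s+O(R)}$. Since $R=o(t/L)$, this is at most $2^{-b}(Ae^\Delta)^\ell$. ∎

### A.3 Variance Bounds for Independent Inputs

Call a function $\varphi$ on subsets of $[b]$ *$a$-certifiable* if every $y$ has a subset $C(y)$ of size at most $a$ such that

$$0\le\varphi(y)-\varphi(y')\le|C(y)\setminus y'|\qquad\text{for all }y'\subseteq y.$$

This property survives adding a constant, clipping to an interval, and replacing $\varphi(y)$ by $\varphi(y\cup E)$ for a fixed set $E$.

**Lemma A.1.** *Let all columns have weight at most $L$, and let $k$ contain each input independently with probability $\rho$. Write $y=\mathbf Hk$, $y^{(i)}=\mathbf H(k\setminus S_i)$ and $p_i=\mathbb Ey_i$.*

*(i) $\operatorname{Var}\sum_i\gamma_iy_i\le L\|\gamma\|_2^2$ for every $\gamma$, and $\operatorname{Var}\varphi(y)\le La$ if $\varphi$ is $a$-certifiable.*

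*(ii) If $\rho|S_i|\le2$ for all $i$, and each $\varphi_i$ is $a$-certifiable with $|\varphi_i|\le B$, then*

$$\mathbb E\Big(\sum_i(y_i-p_i)\,\varphi_i(y^{(i)})\Big)^2\le b\,(9LB^2+2L^2a).$$

The law $\mathcal U$ is the special case $\mathbf H=\mathbf I$, $\rho=\frac12$.

*Proof.* (i) The Efron–Stein inequality [11, Theorem 3.1] gives, for any function $X$,

$$\operatorname{Var}X(k)\le\mathbb E\sum_{j\in k}\big(X(k)-X(k\setminus\{j\})\big)^2.\tag{4}$$

Removing $j$ deletes from $y$ the set $R_j$ of rows that only $j$ covers. These sets are disjoint and have size at most $L$. Thus $\sum_j(\sum_{i\in R_j}\gamma_i)^2\le L\|\gamma\|_2^2$ and $\sum_j|C(y)\cap R_j|^2\le La$.

(ii) Put $\kappa_{ir}=\rho|S_i\cap S_r|$, so that $\sum_r\kappa_{ir}\le2L$. Abbreviate $\phi_i=\varphi_i(y^{(i)})$. The diagonal terms of the square total at most $bB^2$.

Fix $i\ne r$. Let $z_i$ be the centered indicator that $k$ meets $S_i\setminus S_r$, and define $z_r$ symmetrically. Then $\mathbb E|y_i-p_i-z_i|\le2\kappa_{ir}$, and likewise for $r$. Therefore

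$$\mathbb E[(y_i-p_i)(y_r-p_r)\phi_i\phi_r]\le\mathbb E[z_iz_r\phi_i\phi_r]+4\kappa_{ir}B^2 .$$

The error terms total at most $8bLB^2$.

Define $e_{ir}=\phi_i-\varphi_i(\mathbf H(k\setminus(S_i\cup S_r)))\ge0$, and let $\mathbb E'$ be expectation given $k\setminus(S_i\cup S_r)$. Under this conditioning, $(z_i,\phi_r)$ depends only on $k\cap(S_i\setminus S_r)$, and $(z_r,\phi_i)$ only on $k\cap(S_r\setminus S_i)$. Since $z_i$ and $z_r$ are centered,

$$\mathbb E'[z_iz_r\phi_i\phi_r]=\mathbb E'[z_ie_{ri}]\;\mathbb E'[z_re_{ir}]\le2L\,\mathbb E'e_{ir}.$$

The inequality uses $e_{ri}\le L|k\cap S_i|$.

Finally, for each row in the certificate of $\varphi_i$ at $y^{(i)}$, fix an input $j\in k\setminus S_i$ that covers it. Deleting $S_r$ can uncover that row only if $r\in h_j$. Hence $\sum_re_{ir}\le La$, and these terms total at most $2bL^2a$. ∎

### A.4 Proof of Proposition 4.1

Suppose that along a subsequence of $n$, some $P=P_{\mathbf H}$ has overlap $\sum_y\min\{P(y),\mathcal U(y)\}\ge2\omega$ for a constant $\omega>0$. Deleting rows cannot decrease the overlap, so we may take $b=\lceil(w-1+\varepsilon)t/\ln2\rceil=O(tL)$. Implied constants may depend on $\omega$ and $\varepsilon$.

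**Step 1: Removing heavy columns.** Under $\mathcal U$, the outcome contains a column of weight above $L$ with probability at most $n2^{-L}\le1/n$. So an overlap of at least $\omega$ comes from sets $k$ that avoid those columns.

Delete these columns, and let $n'$ be the number remaining. Then $(n'/n)^t\ge\omega$, so $n'\ge n/2$. The new law $P$ still has overlap at least $\omega$ with $\mathcal U$.

Set $\rho=t/n'$. Let $Q$ denote the model of Lemma A.1 with this $\rho$, and keep the notation of that lemma and its proof.

**Step 2: Monotone statistics agree.** Under $Q$, each of $|k|\ge t$ and $|k|\le t$ has probability at least $1/3$. Hence $P(\mathcal E)\le3Q(\mathcal E)$ for every increasing or decreasing event $\mathcal E$.

For an increasing function $X$, integrating both tails gives $\mathbb E_P(X-\mathbb E_QX)^2\le3\operatorname{Var}_QX$. Now sum the inequality $(\mathbb E_QX-\mathbb E_{\mathcal U}X)^2\le2(X-\mathbb E_QX)^2+2(X-\mathbb E_{\mathcal U}X)^2$ against $\min\{P,\mathcal U\}$. This gives

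$$\omega\,(\mathbb E_QX-\mathbb E_{\mathcal U}X)^2\le6\operatorname{Var}_QX+2\operatorname{Var}_{\mathcal U}X.\tag{5}$$

Let $\beta_i=p_i-\frac12$. Apply (5) and Lemma A.1(i) to $X=\sum_i\gamma_iy_i$, with $\gamma$ equal to the positive part of $\beta$ and then to its negative part. We obtain

$$\|\beta\|_2^2=O(L).\tag{6}$$

Delete the $O(L)$ rows with $|\beta_i|>1/6$; inequality (5) remains valid. Every remaining row has $(1-\rho)^{|S_i|}\ge1/3$. Hence $\rho|S_i|\le2$ and $\rho|S_i|=\ln2+O(|\beta_i|+\rho)$. By (6),

$$\rho\sum_j|h_j|=\sum_i\rho|S_i|=(w-1+\varepsilon)t+o(t).$$

Call an input $j$ *long* if $|h_j|\ge w$. The other inputs contribute at most $(w-1)t$, so

$$\rho\sum_{j\text{ long}}|h_j|\ge\varepsilon t/2.\tag{7}$$

**Step 3: The scores.** Let $m=\lfloor t/L^{10}\rfloor$ and $V_i=\{r\ne i:\kappa_{ir}\ge1/(mL^3)\}$. Since $\sum_r\kappa_{ir}\le2L$, we have $|V_i|\le2mL^4$.

Consider the sets $h_j\setminus\{i\}$ for long $j\in S_i$ with $h_j\cap V_i=\emptyset$. They are non-empty because $w\ge2$. Let $\nu_i(y)$ be the largest size, capped at $m$, of a pairwise disjoint family of these sets contained in $y$.

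The union of an optimal family is a certificate, so $\nu_i$ is $Lm$-certifiable. Moreover,

$$\mathbb E_{\mathcal U}\nu_i\le|S_i|\,2^{1-w}\le4t/L^{11}=o(m).$$

By (5) and Lemma A.1(i), $\mathbb E_Q\nu_i=o(m)+O(L\sqrt m)=o(m)$. Chebyshev's inequality gives

$$Q(\nu_i=m)=O(L^2/m)=O(L^{-2}).\tag{8}$$

The score of row $i$ is $M_i(y)=|y\cap V_i|+\nu_i(y)$. It does not depend on $y_i$. Its two parts have disjoint certificates, so it is $a$-certifiable with $a=3t/L^6$. Put $B=\sqrt{t/L^3}$. Since $\operatorname{Var}_QM_i\le La$,

$$Q\big(|M_i-\mathbb E_QM_i|>B-1\big)=O(L^{-2}).\tag{9}$$

Let $\varphi_i$ be $M_i-\mathbb E_QM_i$ clipped to $[-B,B]$, and define

$$G(y)=\sum_i\big(y_i-\tfrac12\big)\varphi_i(y).$$

With these parameters, the bound in Lemma A.1(ii) is $O(t^2/L)$.

**Step 4: $G$ is large under $Q$.** Since $y=y^{(i)}$ whenever $y_i=0$,

$$G=\sum_i(y_i-p_i)\varphi_i(y^{(i)})+\sum_i\beta_i\varphi_i(y^{(i)})+\frac12\sum_i\big(\varphi_i(y)-\varphi_i(y^{(i)})\big).$$

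The first sum is $o(t)$ with high probability by Lemma A.1(ii). The second has absolute value at most $\sqrt b\,\|\beta\|_2B=O(t/\sqrt L)$. Every term of the third is non-negative, and we show that many are at least $1$.

For each long $j$ and each $i\in h_j$, fix a row $r(i,j)\in h_j\setminus\{i\}$, chosen in $V_i$ if possible. Call $(i,j)$ a *witness* if $k\cap(S_i\cup S_{r(i,j)})=\{j\}$. This has probability at least $\rho/9$. By (7), the number $Z$ of witnesses has mean at least $\varepsilon t/18$.

Being a witness means that $j\in k$ and $i,r(i,j)\in R_j$. Removing one input from $k$ changes $R_j$ for at most $L$ other inputs, so it changes $Z$ by at most $L(L+1)$. By (4), $\operatorname{Var}Z=O(tL^4)$. Thus $Z\ge\varepsilon t/20$ with high probability. Distinct witnesses have distinct rows $i$.

Let $C_i$ be the certificate of $\nu_i$ at $y^{(i)}$. Call row $i$ *spoiled* if the event in (8) or (9) occurs, or if $h_j$ meets $C_i$ for some $j\in k\cap S_i$.

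The set $C_i$ is independent of $k\cap S_i$ and avoids $V_i\cup\{i\}$. Given $C_i$, the last event therefore has probability at most $\sum_{r\in C_i}\kappa_{ir}\le L^{-2}$. So $O(b/L^2)=o(t)$ rows are spoiled in expectation.

Let $(i,j)$ be a witness with $i$ unspoiled. Then $y=y^{(i)}\cup h_j$, and there are two cases.

- If $r(i,j)\in V_i$, this row lies in $y\setminus y^{(i)}$. Hence $|y\cap V_i|>|y^{(i)}\cap V_i|$.
- Otherwise $h_j$ avoids $V_i$ and $C_i$, so $h_j\setminus\{i\}$ extends the optimal family at $y^{(i)}$. The cap is not reached, so $\nu_i(y)>\nu_i(y^{(i)})$.

In both cases $M_i(y)\ge M_i(y^{(i)})+1$. Since $|M_i(y)-\mathbb E_QM_i|\le B-1$, we get $\varphi_i(y)-\varphi_i(y^{(i)})\ge1$. Therefore

$$Q(G\ge\varepsilon t/50)\to1.\tag{10}$$

**Step 5: Returning to sets of size $t$.** Choose $r$ uniformly from $\{1,\dots,\lfloor\sqrt t\rfloor\}$. Let $J$ be the set formed by $r$ independent uniform inputs, and put $E=\mathbf HJ$. Consider the randomized test that accepts $y$ when $G(y\cup E)\ge\varepsilon t/50$.

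Suppose $y\sim P$. Then $y\cup E=\mathbf H(k\cup J)$. The set $k\cup J$ is uniform given its size, which lies in $[t,t+\sqrt t]$. Each draw is new with probability at least $1/2$, so each size has probability at most $2/\lfloor\sqrt t\rfloor$. Under $Q$, each of these sizes has probability $\Omega(t^{-1/2})$. The law of $k\cup J$ is thus at most a constant times the law of $k$ under $Q$. By (10), the test accepts with high probability.

Suppose $y\sim\mathcal U$, and fix $E$. Since $|E|\le L\sqrt t$,

$$\Big|G(y\cup E)-\sum_i\big(y_i-\tfrac12\big)\varphi_i(y\cup E)\Big|\le|E|B\le t/\sqrt L .$$

Because $\varphi_i$ ignores coordinate $i$, Lemma A.1(ii) with $\mathbf H=\mathbf I$ bounds the second moment of this sum by $O(t^2/L)$. So the test rejects with high probability.

This contradicts the overlap $\omega$. ∎

### A.5 Proof of Main Theorems

**Proof of Theorem 5.1.** (a) Two independent uniform $t$-sets share $\ell$ inputs with probability $\pi_\ell\le\binom t\ell(t/n)^\ell$. For fixed $r\ge1$, it follows that

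$$\sum_{\ell\ge1}\pi_\ell\,g(\ell)^r=O\bigg(e^{(A2^\Delta)^rt^2/n}-1+\sum_{\ell\ge t/L}\big(eL(Ae^\Delta)^r\,t/n\big)^\ell\bigg).\tag{11}$$

This tends to $0$ if $2^{r\Delta}t^2/n\to0$ and $Le^{r\Delta}t/n\to0$.

Deleting rows cannot increase the distance, so take $b=\lfloor b^*-2t\log\log n\rfloor$. Then $2^\Delta t^2/n\le(\log n)^{-2\ln2}$ and $e^\Delta t/n\le(\log n)^{-2}$. Both conditions hold with $r=1$.

Draw $\mathbf H$ from Definition 3.2, and let $\tilde P(y)$ be the fraction of $t$-sets that are typical and have outcome $y$. Then $\mathbb E\tilde P=\bar P$, as defined in (3). Disjoint sets have independent outcomes, so the pairs with $\ell=0$ contribute at most $\|\bar P\|_2^2$ to $\mathbb E\|\tilde P\|_2^2$. By Cauchy–Schwarz and Lemma 3.3,

$$\big(\mathbb E\|\tilde P-\bar P\|_1\big)^2\le2^b\big(\mathbb E\|\tilde P\|_2^2-\|\bar P\|_2^2\big)\le\sum_{\ell\ge1}\pi_\ell\,g(\ell)\to0 .$$

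Part 1 of that lemma gives $\mathbb E\|P_{\mathbf H}-\tilde P\|_1\to0$ and $\|\bar P-\mathcal U\|_1\to0$. Hence $\mathbb E\operatorname{dist}(\mathbf H)\to0$.

(b) If the first term attains the minimum in $b^*$, there are at most $(en/t)^t=o(2^b)$ possible outcomes. Otherwise Proposition 4.1 applies with $\varepsilon=1$, because $17\ln2>11$. ∎

**Proof of Theorem 5.2.** Part (a) is Proposition 4.1, where now $w=2$.

For (b), use $b$ disjoint tests of size $\lfloor n\ln2/t\rfloor$, with union $T$. Let $Q$ be the law of the outcomes when inputs are included independently with probability $\rho=t/n$. Under $Q$ the outcomes are independent with bias $O(\rho)$, so $d_{\rm TV}(Q,\mathcal U)=O(\rho\sqrt b)=o(1)$.

By the local limit theorem, the likelihood ratio of $k\cap T$ between the two models is at most

$$\lambda=\frac{\max_x\Pr(\operatorname{Bin}(n-|T|,\rho)=x)}{\Pr(\operatorname{Bin}(n,\rho)=t)}\le\frac{1+o(1)}{\sqrt{1-b\ln2/t}}.$$

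Thus $P_{\mathbf H}\le\lambda Q$, which gives $d_{\rm TV}(P_{\mathbf H},Q)\le1-1/\lambda$. ∎

**Proof of Theorem 5.3.** (a) By Theorem 5.1(a), the labels $\mathbf Hk_a$ can be coupled to independent uniform labels with $o(K)$ expected mismatches. The expected number of repeated indices is also $o(K)$. Each mismatch or repeat changes the singleton count by at most $2$. Uniform labels give $K(1-2^{-b})^{K-1}$ singletons in expectation.

(c) Pad each matrix with zero rows so that $2^b=\Theta(K)$. By Theorem 5.1(b), some $o(K)$ labels carry probability $1-o(1)$. So only $o(K)$ aliasing sets are occupied in expectation. Every peeling step empties one of them.

(b) Fix $\delta'>\delta$ and $p\in(1,2)$ with $p^2\delta'<\delta^*$. Let $g$ be the function of Lemma 3.3 at $\Delta=\delta'\ln(n/t)$. By (11), $\sum_{\ell\ge0}\pi_\ell g(\ell)^{p^2}=O(1)$.

*Sampling.* Put $\gamma=1-1/p$ and $c^*=\lfloor\frac{p-1}2\log K\rfloor$. For each stage $0\le c<c^*$, independently draw $\mathbf H_c$ from Definition 3.2 with

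$$b_c=\lceil\log K\rceil+A_1-\lfloor\gamma c\rfloor$$

rows, where $A_1$ is a large constant. Lemma 3.3 holds at every stage with our $g$, since its bound increases with $\Delta$.

For each stage also draw $\lceil8t\ln n\rceil$ sets $d$, each containing every input independently with probability $1/t$. Compute (1) for these sets and for $d=\emptyset$, and call the results $U_d$. Since $\sum_c2^{b_c}=O(K)$, this takes $O(Kt\log n)$ non-adaptive samples.

*Singleton identification.* At stage $c$, first subtract the coefficients already found. Accept a label $y$ if $U_\emptyset(y)\ne0$ and exactly $t$ inputs lie outside all the sets $d$ with $U_d(y)=U_\emptyset(y)$. Output those inputs as an index, with value $U_\emptyset(y)$.

By Assumption 2.2, every remaining index with label $y$ avoids all such $d$. So every output is correct. A singleton is rejected with probability at most $n(1-\frac1{4t})^{8t\ln n}\le1/n$.

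*Crowded indices.* Let $A_2\ge1+\sum_\ell\pi_\ell g(\ell)^p$ be a constant. Call $k_a$ *crowded* if

$$\sum_{a'\ne a}g(|k_a\cap k_{a'}|)^p>A_2K.$$

Given $k_a$, the summands are i.i.d. with bounded $p$-th moment. Truncating them at $K$ and applying Chebyshev's inequality shows that $k_a$ is crowded with probability $O(K^{1-p})$. So the number $N$ of crowded indices has mean $O(K^{2-p})$.

*Progress.* Let $\mathcal R_c$ be the set of indices unresolved before stage $c$. Condition on the support and the earlier stages, and suppose $|\mathcal R_c|\le2^{-c}K$. For an uncrowded $k\in\mathcal R_c$, Hölder's inequality gives

$$2^{-b_c}\sum_{k'\in\mathcal R_c\setminus\{k\}}g(|k\cap k'|)\le2^{-b_c}(2^{-c}K)^\gamma(A_2K)^{1/p}\le A_22^{-A_1}.$$

Call $k$ *good* if it is typical and collides with no other typical member of $\mathcal R_c$. Good indices have distinct labels, so the number of non-singletons is at most twice the number of indices that are not good. By Lemma 3.3,

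$$\mathbb E|\mathcal R_{c+1}|\le\eta|\mathcal R_c|+2N,\qquad\eta=2A_22^{-A_1}+o(1).$$

Choose $A_1$ so that $\eta\le\min\{\varepsilon,1\}/8$. Let $\tau$ be the first $c$ with $|\mathcal R_c|>2^{-c}K$. By induction,

$$\mathbb E\big[|\mathcal R_c|\,\mathbb 1\{\tau\ge c\}\big]\le\eta^cK+4\,\mathbb EN.$$

Markov's inequality then gives

$$\Pr(\tau\le c^*)\le\sum_{c=1}^{c^*}\big((2\eta)^c+O(2^cK^{1-p})\big)\le\varepsilon/2+o(1).$$

*The remainder.* Outside this event, at most $2K^{1-(p-1)/2}$ terms remain. Each has $2^t=K^{o(1)}$ non-zero Walsh–Hadamard coefficients, so the residual function has at most $s=K^{1-\Omega(1)}$ of them.

For any fixed $\zeta>0$, Cheraghchi and Indyk [12, Corollary 13] recover every such function from a fixed set of $s^{1+\zeta}n^{O(1)}$ samples. For small $\zeta$ this is $o(K)$. We sample $f$ there in advance and subtract the known terms, which determines the rest of $F$. ∎
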